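\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pg}{\partial g}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\rms}[1]{\llbracket #1\rrbracket}

\title{A Short Convergence Proof for Stochastic Recursive Momentum\\
in Non-Convex Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
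\maketitle

\begin{abstract}
We give a short proof of the theorem of Yuan and Hu that STORM-Compositional
reaches an $\ve$-accurate solution with $\cO(\ve^{-3})$ samples. We regard the
compositional gradient estimator as a single-level STORM estimator whose samples
are evaluated inexactly. One lemma then controls all three estimators in the
algorithm. No uniform bound on the Jacobian estimator and no estimate of the
increments of the inner estimators is needed. The algorithm, assumptions,
accuracy and complexity are those of the original theorem, constants included.
The parameter condition printed there has lost a square, and we show by an example
that it is not always sufficient. We prove the theorem under a condition weaker
than the corrected one.
\end{abstract}

\section{Introduction}

Consider the two-level problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Phi(x)=f(g(x)),\qquad
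f=\frac1n\sum_{i=1}^n f_i,\qquad g=\frac1m\sum_{j=1}^m g_j,
\end{equation}
with smooth, possibly non-convex components $f_i:\R^l\to\R$ and
$g_j:\R^d\to\R^l$. Writing $\pg$ for the Jacobian, we have
\begin{equation}\label{eq:grad}
\nabla\Phi(x)=\pg(x)^\top\nabla f(g(x)).
\end{equation}
Substituting samples into \eqref{eq:grad} gives a biased estimate, so methods
such as SCGD (see \cite{SCGD}) keep a running estimate of $g$. Recursive variance
reduction lowers the cost of accuracy $\ve$ to $\cO(\ve^{-3})$, as in
SARAH-Compositional (see \cite{SARAHC}) and Nested-SPIDER (see \cite{ZX}). Yuan
and Hu \cite{YH} reached this rate in a single loop. Their algorithm,
STORM-Compositional, maintains STORM estimators (see \cite{STORM})
$\bg_t,\bG_t,\bF_t$ of $g(x_t),\pg(x_t),\nabla\Phi(x_t)$.

The difficulty lies in $\bF_t$, which is built from the samples
$\bG_t^\top\nabla f_i(\bg_t)$. Comparing these samples directly at consecutive
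times produces the increments $\bg_{t+1}-\bg_t$ and $\bG_{t+1}-\bG_t$, and a factor
$\|\bG_t\|$. Thus, beyond the usual STORM estimate, \cite{YH} needs two increment
estimates (Lemmas A.2 and A.3 there), a uniform bound on $\|\bG_t\|$ (Lemma A.5),
and a second error recursion with its summation (Lemmas A.6 and A.7). We know of no
other proof of their theorem. Later works deal with the Jacobian by changing the
algorithm: SMVR projects its estimator onto a ball (see \cite{SMVR}), and PMVR uses
products of freshly sampled Jacobians (see \cite{PMVR}). Coupled estimates for
errors and increments still appear in recent analyses of momentum methods (see
\cite[Lemmas 3.4 and 3.5]{MML}).

We compare each sample with the exact sample $\pg(x_t)^\top\nabla f_i(g(x_t))$
\emph{at the same time}. Their difference is
\begin{equation}\label{eq:key}
(\bG_t-\pg(x_t))^\top\nabla f_i(\bg_t)
+\pg(x_t)^\top\big(\nabla f_i(\bg_t)-\nabla f_i(g(x_t))\big).
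\end{equation}
No increment occurs here, and each error is multiplied by a factor that is bounded
by assumption. So $\bF_t$ is a single-level STORM estimator with inexact samples.
Allowing such samples adds just two terms to one triangle inequality in the usual
STORM estimate, and the five lemmas above are no longer needed.

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:analysis} proves the
theorem. Section~\ref{sec:example} shows that the condition printed in \cite{YH}
needs a correction; it is not used in the proof. The Supplementary Materials
contain the proofs of the supporting statements.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the
Frobenius norm. A minibatch $\cB$ is a list of independent uniform indices. The
average of a family $u=(u_i)$ over $\cB$ is $u(\cB)$, and its average over all
indices is $\bar u$. For functions we write $q(x,\cB)$. On random sequences
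$Z_0,\dots,Z_T$ we use the $L^2$ norm
\[
\rms{Z_t}=\Big(\frac1T\sum_{t=0}^{T}\E\|Z_t\|^2\Big)^{1/2},
\]
in which matrices are measured by $\|\cdot\|_F$.

\medskip\noindent\textbf{Statement of Contributions.}
The contributions are the reduction of the analysis to Lemma~\ref{lem:storm}
through \eqref{eq:key}, and the example in Section~\ref{sec:example}. For exact
samples, Lemma~\ref{lem:storm} is the recursion of Cutkosky and Orabona
\cite{STORM}, summed as in \cite[Lemma A.1]{YH}. Inserting true values between two
consecutive estimates is done for $\bg_t$ and $\bG_t$ separately in
\cite[Lemmas A.2 and A.3]{YH}; the saving here comes from doing it after the product
is formed. Recursive estimators with inexact oracles have been studied in other
settings, where the user sets the oracle accuracy (see \cite{LT} and
\cite[Section 6.3]{ESTW}). Proposition~\ref{prop:descent} is the descent argument
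of Zhang and Xiao \cite{ZX}, with the constants of \cite[Proposition 3.1]{YH}.

\section{Assumptions and the Algorithm}\label{sec:setup}

The four assumptions are those of \cite{YH}. They are required for all indices
$i,j$ and all points $x,x'\in\R^d$, $y,y'\in\R^l$.

\begin{assumption}[Finite gap]\label{as:gap}
$\Delta=\Phi(x_0)-\inf\Phi<\infty$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\pg_j(x)-\pg_j(x')\|_F\le L_g\|x-x'\|$ and
$\|\nabla f_i(y)-\nabla f_i(y')\|\le L_f\|y-y'\|$. The map
$x\mapsto\pg_j(x)^\top\nabla f_i(g(x))$ is $L_\Phi$-Lipschitz.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
$\|\pg_j(x)\|\le M_g$ and $\|\nabla f_i(y)\|\le M_f$.
\end{assumption}

In particular each $g_j$ is $M_g$-Lipschitz and $\nabla\Phi$ is $L_\Phi$-Lipschitz.
As in \cite{YH}, we take $L_\Phi=M_fL_g+M_g^2L_f$.

\begin{assumption}[Bounded variance]\label{as:var}
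For uniformly random $i$ and $j$,
\[
\E\|\nabla f_i(y)-\nabla f(y)\|^2\le H_1,\quad
\E\|\pg_j(x)-\pg(x)\|_F^2\le H_2,\quad
\E\|g_j(x)-g(x)\|^2\le H_3 .
\]
\end{assumption}

\noindent\textbf{Algorithm 1 (STORM-Compositional \cite{YH}).}
Fix $\eta,\ve>0$ and $a_g,a_{\pg},a_\Phi\in(0,1)$. All minibatches are independent.
\begin{enumerate}
\item Using minibatches of sizes $S_g,S_{\pg},S_f$, set
\[
\bg_0=g(x_0,\mathcal S^g),\qquad \bG_0=\pg(x_0,\mathcal S^{\pg}),\qquad
\bF_0=\bG_0^\top\nabla f(\bg_0,\mathcal S^f).
\]
\item For $t=1,\dots,T$, using minibatches of sizes $B_g,B_{\pg},B_f$, set
\begin{align*}
x_t&=x_{t-1}-\eta\min\{\ve/\|\bF_{t-1}\|,\,1/2\}\,\bF_{t-1},\\
\bg_t&=g(x_t,\cB_t^g)+(1-a_g)\big(\bg_{t-1}-g(x_{t-1},\cB_t^g)\big),\\
\bG_t&=\pg(x_t,\cB_t^{\pg})+(1-a_{\pg})\big(\bG_{t-1}-\pg(x_{t-1},\cB_t^{\pg})\big),\\
\bF_t&=\bG_t^\top\nabla f(\bg_t,\cB_t^f)
 +(1-a_\Phi)\big(\bF_{t-1}-\bG_{t-1}^\top\nabla f(\bg_{t-1},\cB_t^f)\big).
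\end{align*}
\item Return $\widehat x$, chosen uniformly from $x_1,\dots,x_T$.
\end{enumerate}

We have collected terms in the updates, and left out a final pass of the loop that
has no effect on $\widehat x$. The normalized step (see \cite{SPIDER,ZX}) ensures
$\|x_t-x_{t-1}\|\le\eta\ve$.

\section{Convergence Analysis of the Algorithm}\label{sec:analysis}

\begin{definition}[Accuracy and IFO complexity]
The output is $\ve$-accurate if $\E\|\nabla\Phi(\widehat x)\|\le\ve$. As in
\cite{YH}, the Incremental First-order Oracle (IFO) complexity counts each sampled
index once:
\begin{equation}\label{eq:ifo}
\mathrm{IFO}=S_g+S_{\pg}+S_f+T(B_g+B_{\pg}+B_f).
\end{equation}
\end{definition}

Counting the two evaluations of an index separately would double the last term.
The proof of the theorem rests on the next two statements, proved in
Sections~\ref{app:lemma} and~\ref{app:descent}.

\begin{lemma}[STORM with inexact samples]\label{lem:storm}
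Let $q_1,\dots,q_N$ be $\ell$-Lipschitz maps from $\R^d$ to a Euclidean space, with
mean $q$ and $\frac1N\sum_i\|q_i(x)-q(x)\|^2\le\sigma^2$ for all $x$. Let random
points $x_t$, families $u_t=(u_{t,i})_{i\le N}$ and numbers $\delta_t$ satisfy
\[
\|x_t-x_{t-1}\|\le\rho,\qquad \|u_{t,i}-q_i(x_t)\|\le\delta_t\quad\text{for all }i.
\]
Suppose that $a\in(0,1)$, $\E\|v_0-\bar u_0\|^2\le\sigma^2/S$, and
\[
v_t=u_t(\cB_t)+(1-a)\big(v_{t-1}-u_{t-1}(\cB_t)\big),\qquad 1\le t\le T,
\]
where the minibatch $\cB_t$ has size $B$ and is independent of
$(v_{t-1},u_{t-1},u_t)$. Then
\begin{equation}\label{eq:storm}
\rms{v_t-q(x_t)}\le\rms{\delta_t}
+\left(\frac{\sigma^2}{aST}
+\frac{(\ell\rho+a\sigma+2\rms{\delta_t})^2}{aB}\right)^{1/2}.
\end{equation}
\end{lemma}

\begin{proposition}[From estimation error to accuracy]\label{prop:descent}
If $\eta=1/L_\Phi$ and $\rms{\bF_t-\nabla\Phi(x_t)}^2\le A\ve^2$, then
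\[
\E\|\nabla\Phi(\widehat x)\|\le\frac{2L_\Phi\Delta}{T\ve}
+\Big(\frac12+A+\sqrt A\Big)\ve .
\]
\end{proposition}

Put $\tau=\frac{32}{3}L_\Phi\Delta$. The parameters of \cite[Theorem 1]{YH} are
\begin{equation}\label{eq:param}
\eta=1/L_\Phi,\qquad T=\tau\ve^{-2},\qquad a_\bullet=\alpha_\bullet\ve,\qquad
B_\bullet=\beta_\bullet\ve^{-1},\qquad S_\bullet=\gamma_\bullet\ve^{-1},
\end{equation}
where $\bullet$ runs over the three subscripts of each parameter. To write the
condition of that theorem compactly, set $K=2M_g+L_g/(L_\Phi\alpha_{\pg})$ and
\begin{align*}
V_g&=\frac{M_g^2}{L_\Phi^2\alpha_g\beta_g}+\frac{\alpha_gH_3}{\beta_g}
 +\frac{H_3}{\tau\alpha_g\gamma_g},&
W_g&=4V_g+\frac{M_g^2}{L_\Phi^2}
 +\frac{2\ve}{\beta_g}\Big(\frac{M_g^2}{L_\Phi^2}+\alpha_g^2H_3\Big),\\
V_{\pg}&=\frac{L_g^2}{L_\Phi^2\alpha_{\pg}\beta_{\pg}}+\frac{\alpha_{\pg}H_2}{\beta_{\pg}}
 +\frac{H_2}{\tau\alpha_{\pg}\gamma_{\pg}},&
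W_{\pg}&=4V_{\pg}+\frac{L_g^2}{L_\Phi^2}
 +\frac{2\ve}{\beta_{\pg}}\Big(\frac{L_g^2}{L_\Phi^2}+\alpha_{\pg}^2H_2\Big).
\end{align*}
With $V=M_f^2V_{\pg}+M_g^2L_f^2V_g$, define
\begin{equation}\label{eq:C}
C(\kappa)=6V+\frac{36\,(M_f^2W_{\pg}+\kappa L_f^2W_g)}{\alpha_\Phi\beta_f}
+\frac{3M_g^2H_1}{\tau\alpha_\Phi\gamma_f}+\frac{6\alpha_\Phi K^2H_1}{\beta_f}.
\end{equation}
Multiplied out, the inequality $C(K)\le\frac1{16}$ is the condition printed in
\cite{YH}. It should read $C(K^2)\le\frac1{16}$: the factor is $K^2$ in Lemma A.6
there, and the exponent is lost in the last step of the proof of Lemma A.7. Since
$K^2\ge4M_g^2$, the following theorem contains the corrected statement.

\begin{theorem}[IFO complexity for $\ve$-accuracy]\label{thm:main}
Under Assumptions \ref{as:gap}--\ref{as:var}, run Algorithm 1 with the parameters
\eqref{eq:param}. If $C(\kappa)\le\frac1{16}$ for some $\kappa\ge M_g^2$, then
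$\E\|\nabla\Phi(\widehat x)\|\le\ve$, and
\[
\mathrm{IFO}=(\gamma_g+\gamma_{\pg}+\gamma_f)\ve^{-1}
+\tfrac{32}{3}L_\Phi\Delta(\beta_g+\beta_{\pg}+\beta_f)\ve^{-3}.
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:storm} to each estimator, with $\rho=\eta\ve$. The
estimators $\bg_t$ and $\bG_t$ use exact samples of $g_j$ and $\pg_j$, so the case
$\delta_t=0$ gives
\begin{align}
\rms{\bg_t-g(x_t)}^2&\le\frac{H_3}{a_gS_gT}
 +\frac{(M_g\eta\ve+a_g\sqrt{H_3})^2}{a_gB_g},\label{eq:g}\\
\rms{\bG_t-\pg(x_t)}^2&\le\frac{H_2}{a_{\pg}S_{\pg}T}
 +\frac{(L_g\eta\ve+a_{\pg}\sqrt{H_2})^2}{a_{\pg}B_{\pg}}.\label{eq:G}
\end{align}
For $\bF_t$, take $q_i(x)=\pg(x)^\top\nabla f_i(g(x))$ and
$u_{t,i}=\bG_t^\top\nabla f_i(\bg_t)$. Then $q=\nabla\Phi$, $\ell=L_\Phi$ and
$\sigma^2=M_g^2H_1$, and by \eqref{eq:key} we may take
\[
\delta_t=M_f\|\bG_t-\pg(x_t)\|_F+M_gL_f\|\bg_t-g(x_t)\|.
\]
The minibatch $\cB_t^f$ is independent of $(\bF_{t-1},u_{t-1},u_t)$. The initial
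condition holds because $\bG_0$ is an average of Jacobians, so that
$\|\bG_0\|\le M_g$. Hence
\begin{equation}\label{eq:F}
\rms{\bF_t-\nabla\Phi(x_t)}\le\rms{\delta_t}
+\left(\frac{M_g^2H_1}{a_\Phi S_fT}
+\frac{(\ve+a_\Phi M_g\sqrt{H_1}+2\rms{\delta_t})^2}{a_\Phi B_f}\right)^{1/2}.
\end{equation}

It remains to compare constants. By \eqref{eq:param}, the right sides of
\eqref{eq:g} and \eqref{eq:G} are at most $2V_g\ve^2$ and $2V_{\pg}\ve^2$, so
$\rms{\delta_t}^2\le4V\ve^2$. Square \eqref{eq:F}, using
$(x+y)^2\le\frac32x^2+3y^2$ and $(x+y+z)^2\le3(x^2+y^2+z^2)$:
\[
\frac{\rms{\bF_t-\nabla\Phi(x_t)}^2}{\ve^2}\le
6V+\frac{36\,(4V+\frac14)}{\alpha_\Phi\beta_f}
+\frac{3M_g^2H_1}{\tau\alpha_\Phi\gamma_f}+\frac{9\alpha_\Phi M_g^2H_1}{\beta_f}.
\]
Each term is at most the corresponding term of \eqref{eq:C}, because $K\ge2M_g$ and
\[
M_f^2W_{\pg}+\kappa L_f^2W_g\ge4V+\frac{M_f^2L_g^2+M_g^4L_f^2}{L_\Phi^2}\ge4V+\frac12 .
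\]
So Proposition~\ref{prop:descent} applies with $A=\frac1{16}$, and
$\E\|\nabla\Phi(\widehat x)\|\le(\frac3{16}+\frac12+\frac1{16}+\frac14)\ve=\ve$.
The complexity is \eqref{eq:ifo} with the parameters \eqref{eq:param}.
\end{proof}

\begin{remark}[The printed condition]
Taking $\kappa=K$ proves \cite[Theorem 1]{YH} exactly as printed whenever
$K\ge M_g^2$, in particular whenever $M_g\le2$. This can always be arranged by a
choice of units, since replacing $g_j,f_i$ by $\lambda g_j,f_i(\cdot/\lambda)$
changes neither $\Phi$ nor the iterates. In arbitrary units the printed statement is
false (Section~\ref{sec:example}).
\end{remark}

The bounds \eqref{eq:g}--\eqref{eq:F} hold for all momentum weights, batch sizes and
$T$. They have two further consequences, checked in Section~\ref{app:choice}.

\begin{proposition}[An explicit choice of parameters]\label{prop:choice}
Let $\sigma_*=M_g\sqrt{H_1}+M_f\sqrt{H_2}+M_gL_f\sqrt{H_3}$ and $0<\ve<\sigma_*$.
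Take $\eta=1/L_\Phi$, $T=\lceil\tau\ve^{-2}\rceil$, and for all three estimators
\[
a=\ve/\sigma_*,\qquad B=\lceil625\,\sigma_*/\ve\rceil,\qquad
S=\lceil625\,\sigma_*^3/(\tau\ve)\rceil .
\]
Then $\widehat x$ is $\ve$-accurate, and
$\mathrm{IFO}=3S+3TB=\cO(L_\Phi\Delta\sigma_*\ve^{-3})$ as $\ve\to0$.
\end{proposition}

\begin{corollary}[Order-$\ve$ accuracy]\label{cor:order}
Let $\eta=1/L_\Phi$. If the momentum weights are of order $\ve$, the six batch sizes
are of order $\ve^{-1}$ and $T$ is of order $\ve^{-2}$, then
$\E\|\nabla\Phi(\widehat x)\|=\cO(\ve)$ and $\mathrm{IFO}=\cO(\ve^{-3})$.
\end{corollary}

\section{A Counterexample to the Uncorrected Condition}\label{sec:example}

\begin{proposition}[A correction is necessary]
For every $\ve>0$ there are a problem satisfying Assumptions
\ref{as:gap}--\ref{as:var} and parameters \eqref{eq:param} such that
$C(K)\le\frac1{16}$ but $\E\|\nabla\Phi(\widehat x)\|>\ve$.
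\end{proposition}

\begin{proof}
Let $Z_0=2\ve$ and $Z_{t+1}=Z_t\mp r_t$, where $r_t=\min\{\ve,Z_t/2\}$ and the signs
are independent and fair. This positive martingale converges almost surely, so
$r_t\to0$ and hence $Z_t\to0$. Eventually, then, each step multiplies $Z_t$ by
$\frac12$ or $\frac32$. The strong law gives
$t^{-1}\log Z_t\to\frac12\log\frac34<0$, so $\sum_tr_t<\infty$ almost surely. Fix $R$
with $\mathbf P(\sum_tr_t\le R)>\frac12$ and with $R/\ve+1$ a multiple of $3$.

Take $d=l=m=1$, $n=2$, $x_0=0$, $g(x)=\lambda x$ and
$f_\pm(y)=\varphi_\pm(y/\lambda)$, where
\[
\varphi_\pm'(x)=-2\ve\pm\min\{x^+,R\}+\min\{(x-R)^+,2\ve\}.
\]
Then $\Phi'=-2\ve$ on $[0,R]$. The assumptions hold with $\Delta=2\ve(R+\ve)$ and
\[
M_g=\lambda,\quad L_g=0,\quad M_f=\frac{R+2\ve}{\lambda},\quad L_f=\frac1{\lambda^2},
\quad L_\Phi=1,\quad H_1=\frac{R^2}{\lambda^2},\quad H_2=H_3=1,
\]
and $T=\frac{64}3(R/\ve+1)$ is an integer. Set $B_f=1$. The inner estimators are
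exact and $\bF_0=-2\ve$. Thus $a_\Phi$ is the only remaining parameter that affects
the law of the iterates, and $\lambda$ does not affect it.

If $a_\Phi=0$, then $\bF_t=-Z_t$ and $x_{t+1}=x_t+r_t$ as long as the iterates lie in
$[0,R]$. With probability greater than $\frac12$ they never leave this interval, so
$\E|\Phi'(\widehat x)|>\ve$. This expectation is a finite average of continuous
functions of $a_\Phi$, so the inequality persists for all small $a_\Phi>0$.

Finally, $K=2\lambda$ and $KL_f^2W_g=\cO(1/\lambda)$, which gives
\[
\lim_{\lambda\to\infty}C(K)=\frac6{\alpha_g\beta_g}
+\frac{3R^2}{\tau\alpha_\Phi\gamma_f}+\frac{24\alpha_\Phi R^2}{\beta_f}.
\]
Choosing $\alpha_\Phi$ small, then $\beta_g$ and $\gamma_f$ large, and then $\lambda$
large makes $C(K)\le\frac1{16}$.
\end{proof}

\bigskip
\begin{center}\textbf{\large Supplementary Materials}\end{center}
\appendix

\section{Proof of Lemma \ref{lem:storm}}\label{app:lemma}

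\begin{proof}
Put $e_t=v_t-\bar u_t$ and $w_t=u_t-(1-a)u_{t-1}$. The recursion becomes
\[
e_t=(1-a)e_{t-1}+\big(w_t(\cB_t)-\bar w_t\big).
\]
Let $s_t=\big(\frac1N\sum_i\|w_{t,i}-\bar w_t\|^2\big)^{1/2}$ be the standard
deviation of the family $w_t$, and let $s_0=0$. Given $(v_{t-1},u_{t-1},u_t)$, the
last bracket is an average of $B$ independent centered vectors of variance $s_t^2$.
Therefore
\[
\E\|e_t\|^2=(1-a)^2\,\E\|e_{t-1}\|^2+\E s_t^2/B .
\]
Sum over $1\le t\le T$, add $\E\|e_0\|^2\le\sigma^2/S$, and divide by $T$:
\begin{equation}\label{eq:sum}
\rms{e_t}^2\le(1-a)\rms{e_t}^2+\frac{\sigma^2}{ST}+\frac{\rms{s_t}^2}{B}.
\end{equation}
To bound $s_t$, write
\begin{align*}
w_{t,i}={}&a\,q_i(x_t)+(1-a)\big(q_i(x_t)-q_i(x_{t-1})\big)\\
&+\big(u_{t,i}-q_i(x_t)\big)-(1-a)\big(u_{t-1,i}-q_i(x_{t-1})\big).
\end{align*}
The standard deviation over $i$ is a seminorm, and it is at most the largest norm in
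the family. Hence $s_t\le a\sigma+\ell\rho+\delta_t+\delta_{t-1}$ for $1\le t\le T$,
and so $\rms{s_t}\le a\sigma+\ell\rho+2\rms{\delta_t}$. By \eqref{eq:sum},
$\rms{e_t}$ is at most the square root in \eqref{eq:storm}. The lemma follows, since
$\|v_t-q(x_t)\|\le\|e_t\|+\delta_t$.
\end{proof}

\section{Proof of Proposition \ref{prop:descent}}\label{app:descent}

\begin{proof}
Define $x_{T+1}$ by the same rule as the other iterates. Let
$D_t=\|\bF_t-\nabla\Phi(x_t)\|$ and $r_t=\min\{\ve,\|\bF_t\|/2\}$. The step from $x_t$
has length $r_t/L_\Phi$ and direction $-\bF_t$, so smoothness gives
\[
L_\Phi\big(\Phi(x_t)-\Phi(x_{t+1})\big)\ge r_t\|\bF_t\|-r_tD_t-\tfrac12r_t^2
\ge\big(r_t\|\bF_t\|-r_t^2\big)-\tfrac12D_t^2 .
\]
The number $r_t$ maximizes $r\|\bF_t\|-r^2$ over $r\in[0,\ve]$. In the last bracket we
may therefore replace it by $0$ for $t=0$, and by $\ve/2$ for $1\le t\le T$. Summing
over $t$ and taking expectations gives
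\[
L_\Phi\Delta\ge\frac\ve2\sum_{t=1}^T\E\|\bF_t\|-\frac{T\ve^2}4-\frac{TA\ve^2}2 .
\]
Thus $\frac1T\sum_{t=1}^T\E\|\bF_t\|\le\frac{2L_\Phi\Delta}{T\ve}+(\frac12+A)\ve$. To
finish, use $\|\nabla\Phi(x_t)\|\le\|\bF_t\|+D_t$ and
$\frac1T\sum_{t=1}^T\E D_t\le\rms{D_t}\le\sqrt A\,\ve$.
\end{proof}

The proof in \cite{YH} draws $\widehat x$ from $x_0,\dots,x_{T-1}$ instead. To cover
that convention, use the value $0$ at $t=T$ rather than at $t=0$.

\section{Proofs of Proposition \ref{prop:choice} and Corollary \ref{cor:order}}
\label{app:choice}

\begin{proof}
In Proposition~\ref{prop:choice} we have $a\sigma_*=\ve$, $\sqrt{aB}\ge25$ and
$\sigma_*/\sqrt{aST}\le\ve/25$. Using $\sqrt{x+y}\le\sqrt x+\sqrt y$ and
$(M_fL_g+M_g^2L_f)\eta=1$, the bounds \eqref{eq:g} and \eqref{eq:G} give
$\rms{\delta_t}\le\ve/25+2\ve/25$. Then \eqref{eq:F} gives
\[
\rms{\bF_t-\nabla\Phi(x_t)}\le\frac{3\ve}{25}+\frac\ve{25}
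+\frac{2\ve+6\ve/25}{25}=\frac{156}{625}\,\ve<\frac\ve4 ,
\]
and Proposition~\ref{prop:descent} applies with $A=\frac1{16}$.

In Corollary~\ref{cor:order}, each estimator has $aB$ of order $1$ and $aST$ of order
$\ve^{-2}$. So \eqref{eq:g} and \eqref{eq:G} give $\rms{\delta_t}=\cO(\ve)$, and by
\eqref{eq:F}, Proposition~\ref{prop:descent} applies with $A=\cO(1)$. In both cases
the complexity follows from \eqref{eq:ifo}.
\end{proof}

\end{document}
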